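# On the Test Error of Sharpness-Aware Minimization: Dominance over Gradient Descent and Minimax Rates for Indefinite Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Behdin and Mazumder computed the in-sample bias and variance of Sharpness-Aware Minimization (SAM) for ReLU networks with fixed activations and for indefinite kernel regression. They deduced that SAM improves on Gradient Descent (GD) at a common iteration when the positive spectrum is nearly flat. We extend their formulas to the test error for every bounded symmetric kernel, and we remove the spectral conditions from the comparison. Whenever the kernel operator has a negative eigenvalue, SAM with parameters depending only on the sample size has test error at most $1+o(1)$ times that of GD. This holds even if the stable step sizes and the stopping time of GD are chosen with knowledge of the target. On such problems GD can be inconsistent or converge only logarithmically. In contrast, early-stopped SAM attains the minimax rate over bounded symmetric kernels at every smoothness level, and we determine this rate.

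## 1 Introduction

Sharpness-Aware Minimization (SAM) [2] evaluates each gradient at a point that has first been moved uphill. It often predicts better than Gradient Descent (GD), and most explanations appeal to the flatness of its solutions. Behdin and Mazumder [1] instead studied its prediction error directly. Their Theorems 3 and 4 give the bias and variance of SAM for a ReLU network and for regression with an indefinite kernel. Their Propositions 1 and 2 conclude that SAM has the smaller error over a range of iterations.

Three restrictions limit this conclusion. First, the error is measured at the training inputs. Second, GD uses the same step size and number of steps as SAM, so the advantage could disappear once GD is tuned. Third, the hypotheses force all positive eigenvalues of the Gram matrix to lie within a factor $\sqrt2$ of one another (Appendix B), and they require SAM to be stable along every negative eigenvector. For indefinite kernels, we remove all three restrictions.

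**Related Work.** Chen et al. [4] separate SAM from stochastic GD in a particular classification model. Sun and Lin [5] bound the generalization gap of SAM for wide shallow networks. Neither compares the two methods on all instances of a regression model. The ability of SAM to converge to saddle points, which drives its advantage here, appears in [1, 6].

Ong et al. [7] proposed iterative regularization for indefinite kernels, and Liu et al. [8] derived learning rates for a constrained estimator in Kreĭn spaces. The closest rates are those for coefficient-based regularization [9, 10], which also exploits the square of the Gram matrix. That analysis uses the reproducing kernel Hilbert space attached to the absolute value of the kernel operator. To our knowledge, it requires this space to have a bounded kernel, and hence the operator to have finite trace norm. We need no such assumption.

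For positive semidefinite (PSD) kernels with regular features, precise test error curves are known [11, 12], over longer training times than we consider. Instance-wise comparisons of spectral methods, up to constants, are given in [13, 14]. None of these results covers negative eigenvalues.

**Summary of Results and Approach.** We write SAM as a contour integral of ridge estimators with complex penalties, a device used for PSD problems in [11, 12]. We then treat the test point as one more exchangeable training point, following an idea used for ridge regression in [15]. Combined with a resolvent identity, these steps need neither positivity of the kernel nor matrix concentration.

GD requires a different argument, because its iterates grow exponentially. We show that noise along one negative direction forces it to stop by time $O(\log n)$. Reversing the dynamics then shows that almost nothing along negative or small positive eigenvalues has been learned by that time.

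**Our contributions.** **(i)** We give the test bias and variance of SAM for every bounded symmetric kernel, with finite-sample remainders (Theorem 1). **(ii)** We prove that untuned SAM asymptotically dominates oracle-tuned GD, with the best possible constant one, on every noisy indefinite problem with a nonzero target (Theorem 2). **(iii)** We find the minimax rate over bounded symmetric kernels and show that SAM attains it (Theorem 3). **(iv)** For the convex ReLU model, we give an in-sample comparison that holds for every spectrum (Proposition 1).

## 2 SAM: An Overview

For a loss $L$, a step size $\eta>0$ and a parameter $\rho\ge0$, we study the unnormalized iteration used in [1, 3]:
$$h^{\rm SAM}_{k+1}=h^{\rm SAM}_k-\eta\nabla L\big[h^{\rm SAM}_k+\rho\nabla L[h^{\rm SAM}_k]\big],\qquad h_0^{\rm SAM}=0.\tag{1}$$
We allow its competitor to change the step size at every iteration:
$$h^{\rm GD}_{l+1}=h^{\rm GD}_l-\eta_l\nabla L[h^{\rm GD}_l],\qquad h^{\rm GD}_0=0.$$

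### 2.1 Overview of Results

We observe $y_i=\bar h(x_i)+\epsilon_i$ for $i\le n$, where $n\geq2$. The inputs are i.i.d. from a distribution $P$, and $\bar h\in L^2(P)$. The noise variables are i.i.d. and independent of the inputs, with mean zero and variance $\sigma^2$. Writing $\|\cdot\|$ for the $L^2(P)$ norm, the test error of an estimator $h$ is
$$\mathrm{Error}(h)=\mathbb E\|h-\bar h\|^2=\underbrace{\mathbb E\|\mathbb E_\epsilon h-\bar h\|^2}_{\mathrm{Bias}^2(h)}+\underbrace{\mathbb E\|h-\mathbb E_\epsilon h\|^2}_{\mathrm{Var}(h)}.$$
We first characterize both terms for SAM. We then compare their sum with
$$\mathrm{Error}^*_{\rm GD}=\inf\big\{\|h_k^{\rm GD}-\bar h\|^2:\ k\ge0,\ \eta_0,\dots,\eta_{k-1}\in[0,1/2]\big\}.$$
This infimum is taken after the data are drawn. It therefore bounds from below the loss of every rule for choosing such steps and a stopping time, including rules that know $\bar h$. Our kernels are bounded by one, so these step sizes are stable on the positive spectrum.

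The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 3 Statistical Models

### 3.1 Kernel Regression

Let $K$ be a measurable symmetric kernel with $|K|\le1$, and write $K_x=K(x,\cdot)$. Equip $\mathbb R^n$ with the inner product $\langle v,w\rangle_n=n^{-1}\sum_iv_iw_i$ and its norm $\|\cdot\|_n$. Define
$$Sh=(h(x_i))_{i\le n},\qquad Jw=\frac1n\sum_{i=1}^nw_iK_{x_i},\qquad G=SJ=\frac1n[K(x_i,x_j)]_{i,j\le n}.$$
For $L[h]=\frac12\|Sh-y\|_n^2$, set $\nabla L[h]=J(Sh-y)$. When $K$ is a difference of PSD kernels, this is the Kreĭn space gradient and (1) is the KernelSAM method of [1]. The formula makes sense without such a decomposition, and we do not assume one. Since our loss is an average, our $\eta$ and $\rho$ are $n$ times those of [1].

As in [1], iteration (1) gives $h_k^{\rm SAM}=Jw_k$ with $w_{k+1}=w_k+\eta(I+\rho G)(y-Gw_k)$. Hence
$$h_k^{\rm SAM}=Jg(G)y,\qquad r(d)=(1-\eta d-\eta\rho d^2)^k,\qquad g(d)=\frac{1-r(d)}d.\tag{2}$$

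The population counterpart of $G$ is $Th(x)=\int K(x,x')h(x')\,\mathrm dP(x')$. This function is defined at every $x$ and satisfies $|Th(x)|\le\|h\|$. Let $\mu_1,\mu_2,\dots$ be the nonzero eigenvalues of $T$, in order of decreasing absolute value, with orthonormal eigenfunctions $\phi_j$. Then $\sum_j\mu_j^2\le1$. Put $\theta_j=\langle\bar h,\phi_j\rangle$. To allow misspecification, set $\mu_0=0$ and let $\theta_0$ be the norm of the projection of $\bar h$ on the null space of $T$.

### 3.2 Neural Networks with a Hidden Layer

Assumption (A1) of [1] fixes the ReLU activation pattern during training. The resulting model is $\Phi(w;x)=a(x)^Tw$, where $a(x)$ is the gradient of the network at its initialization $w_0$. For bounded inputs, this is the model of Section 3.1, up to scaling, with the PSD kernel $a(x)^Ta(x')$ and the target $\bar h-\Phi(w_0;\cdot)$. Our statements about networks refer to this frozen-activation model.

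## 4 Main Results

### 4.1 Bias and Variance on Test Data

Replacing the sample spectrum by the population spectrum in the formulas of [1] gives
$$B_k=\sum_{j\ge0}(1-\eta\mu_j-\eta\rho\mu_j^2)^{2k}\theta_j^2,\qquad V_k=\frac{\sigma^2}n\sum_{j\ge1}\big(1-(1-\eta\mu_j-\eta\rho\mu_j^2)^k\big)^2.$$
The accuracy of these expressions is governed by
$$\lambda=\frac1{1+\eta k+\sqrt{\eta\rho k}},\qquad\delta=\frac1{\lambda\sqrt n},\qquad Q=\sum_{j\ge0}\frac{\lambda^2\theta_j^2}{(|\mu_j|+\lambda)^2},\qquad N=\sum_{j\ge1}\frac{\mu_j^2}{(|\mu_j|+\lambda)^2}.$$

**Theorem 1.** *Suppose $\eta(1+\rho)\le1/9$ and $\delta\le1$. Suppose also that either $\eta k\le\rho$ or $K$ is PSD. Then*
$$\Big|\sqrt{\mathrm{Bias}^2(h_k^{\rm SAM})}-\sqrt{B_k}\Big|\le C\delta\sqrt Q,\qquad\Big|\sqrt{\mathrm{Var}(h_k^{\rm SAM})}-\sqrt{V_k}\Big|\le C\delta\sqrt{\frac{\sigma^2N}n}.$$
*Moreover, $V_k\le C\sigma^2N/n$.*

The condition $\eta k\le\rho$ does not involve the spectrum. It replaces the requirement in [1, Proposition 2] that $\rho|d|\ge1$ for every negative eigenvalue $d$. Directions with $-1/\rho<d<0$ remain unstable, but they grow by at most $e^{\eta k/(4\rho)}\le e^{1/4}$.

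**Remark 1.** Suppose $|\mu_j|\asymp j^{-\beta}$ with $\beta>1/2$, and $\sum_{|\mu_j|\le\tau}\theta_j^2\asymp\tau^{2s}$ with $0<s<1$. Bernoulli's inequality gives $r(d)\ge1/2$ for $|d|\le\lambda/4$. Together with Lemma A.1, this shows that $B_k\asymp Q\asymp\lambda^{2s}$ and $V_k\asymp\sigma^2N/n$ for small $\lambda$. The test error then equals $(1+O(\delta))(B_k+V_k)$, so Theorem 1 identifies its leading constant.

The next two theorems concern a single trajectory, with the *default parameters*
$$\rho=n,\qquad\eta=\frac1{18n}.\tag{3}$$
In the scaling of [1], this means $\rho=1$.

### 4.2 Indefinite Kernel Regression

For $\tau\ge0$, let $F(\tau)=\sum_{j\ge0:\,\mu_j\le\tau}\theta_j^2$. This sum includes all negative eigenvalues.

**Theorem 2.** *Fix $K$, $P$, a target $\bar h\ne0$ and a noise distribution with $\sigma>0$. Suppose $T$ has an eigenvalue $-\mu<0$. With probability tending to one as $n\to\infty$,*
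$$\mathrm{Error}^*_{\rm GD}\ \ge\ \max\Big\{n^{-1+\mu/24},\ (1-o(1))\sup_{0\le\tau\le1}n^{-16\tau/\mu}F(\tau)\Big\},\tag{4}$$
*and SAM with the default parameters and $k=\lceil\log^4n\rceil$ satisfies*
$$\mathrm{Error}(h_k^{\rm SAM})\le(1+o(1))\,\mathrm{Error}^*_{\rm GD}.\tag{5}$$
*The $o(1)$ terms are deterministic, and (5) also holds with $\mathbb E[\mathrm{Error}^*_{\rm GD}]$ on the right. In addition, $\mathrm{Error}(h_k^{\rm SAM})\to\theta_0^2$.*

Theorem 2 has no condition on eigenvalue decay, smoothness or signal-to-noise ratio. The GD run with the same $\eta$ and $k$ as SAM, which is the competitor in [1], is one of the runs in the infimum.

**Remark 2.** If $\bar h$ has any component along a negative eigenvalue, then $F(0)>\theta_0^2$. Taking $\tau=0$ in (4) shows that every GD run stays bounded away from the error that SAM approaches. If instead $F(\tau)\ge c\tau^A$ for some $A>0$ and all small $\tau$, then $\tau=1/\log n$ gives a lower bound of order $(\log n)^{-A}$. Thus one negative eigenvalue can limit GD to logarithmic rates, even when it carries no signal.

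**Remark 3.** The constant one in (5) cannot be lowered. If $T\bar h=0$, then almost surely every function $Jw$ is orthogonal to $\bar h$, and none improves on GD stopped at $k=0$.

### 4.3 SAM Is Minimax Optimal

For $s>0$, let $\mathcal C_s=\{|T|^sf:\|f\|\le1\}$. The case $s=1$ is the population version of the well-specified model in [1].

**Theorem 3.** *Let $s>0$, $\beta\ge1/2$ and*
$$\alpha=\min\Big\{s,\ \frac{2s\beta}{2s\beta+1}\Big\}.$$

**(1)** *If $|\mu_j|\le j^{-\beta}$ for all $j\geq1$, then SAM with the default parameters and $k=\lceil n^{\alpha/s}\rceil$ satisfies*
$$\sup_{\bar h\in\mathcal C_s}\mathrm{Error}(h_k^{\rm SAM})\le C_{s,\beta}(1+\sigma^2)\,n^{-\alpha}.$$

**(2)** *For each $\beta>1/2$ there is a pair $(K,P)$, independent of $n$ and $s$, with $|K|\le1$ and $|\mu_j|\le j^{-\beta}$, such that the following holds. Under Gaussian noise with $\sigma>0$, every estimator $\hat h$ satisfies*
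$$\sup_{\bar h\in\mathcal C_s}\mathrm{Error}(\hat h)\ge c_{s,\beta,\sigma}\,n^{-\alpha}.$$

Every kernel with $|K|\le1$ satisfies the hypothesis of part (1) with $\beta=1/2$. SAM therefore always converges at a polynomial rate on $\mathcal C_s$. For the targets in $\mathcal C_s$ described in Remark 2, GD is inconsistent or needs a sample size exponential in a power of the inverse accuracy.

**Remark 4.** The branch $n^{-s}$ applies when $s<1-\frac1{2\beta}$. For bounded PSD kernels with eigenvalues of order $j^{-\beta}$, the classical exponent $2s\beta/(2s\beta+1)$ persists for all $s>\frac12-\frac1{2\beta}$ [16]. Between these thresholds, indefinite kernels are therefore harder in the worst case. Theorem 3 also covers operators of infinite trace norm, whose kernels are not differences of bounded PSD kernels.

### 4.4 ReLU Networks

The frozen-activation model is covered by Theorem 1, but it has no negative eigenvalues. For it we return to the in-sample error of [1]. Scale $G$ so that its eigenvalues $d_i$ lie in $[0,1]$. Let $\vartheta_i$ be the coordinates of the initial noiseless residual in an eigenbasis that is orthonormal for $\langle\cdot,\cdot\rangle_n$. As in [1, Theorem 3],
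$$\mathrm{Error}_{\rm in}=\sum_{i=1}^n\Big[\vartheta_i^2r(d_i)^2+\frac{\sigma^2}n(1-r(d_i))^2\Big],$$
where $r(d)=\prod_l(1-\eta_ld)$ for GD.

**Proposition 1.** *Let $E_{\rm GD}$ be the infimum of $\mathrm{Error}_{\rm in}$ over all deterministic GD runs with steps in $[0,1/2]$.*

**(1)** *For every design, signal, noise level and $\rho\ge0$, the infimum of $\mathrm{Error}_{\rm in}(h_k^{\rm SAM})$ over $\eta$ and $k$ is at most $4E_{\rm GD}$.*

**(2)** *For each $n$ and $\sigma>0$, there is a least-squares problem on which SAM with the default parameters and $k=\lceil9\log n\rceil$ has $\mathrm{Error}_{\rm in}\le CE_{\rm GD}/\sqrt n$.*

This parallels the comparisons of principal component regression with ridge regression [13] and with GD [14].

## 5 Conclusion and Future Work

For indefinite kernels, the advantage of SAM found in [1] holds on test data, for arbitrary spectra, and against oracle tuning of GD. Early-stopped SAM is also minimax optimal over bounded symmetric kernels.

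Several questions remain open. The comparison in Theorem 2 is asymptotic, and the sample size it needs grows as $\mu$ approaches zero. The stopping time in Theorem 3 depends on $s$ and $\beta$. We have not treated normalized or stochastic SAM, or networks whose activations change during training.

## Appendix A. Proof of Main Results

### A.1 Preliminary Results

Let $\mathcal I=[0,2]$ if $K$ is PSD and $\mathcal I=[-2,2]$ otherwise. This interval contains the spectra of $G$ and $T$. Let $\Gamma$ be the positively oriented boundary of the rectangle
$$\{z:\ \min\mathcal I-\lambda\le\operatorname{Re}z\le2+\lambda,\ |\operatorname{Im}z|\le\lambda\}.$$
Put $\omega=|z|/\lambda$ and $\mathrm d\nu=r(z)\,\mathrm dz/(2\pi iz)$. For $z\in\Gamma$ and $d\in\mathcal I$, we have $\omega\ge1$ and
$$|d-z|\ge\lambda,\qquad|d|+\lambda\le|d-z|+|z|+\lambda\le3\omega|d-z|.\tag{A.1}$$
By the residue theorem, for $d\in\mathcal I$,
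$$\oint\mathrm d\nu=1,\qquad\oint\frac{\mathrm d\nu}{d-z}=g(d),\qquad\oint\frac{-z\,\mathrm d\nu}{d-z}=r(d).\tag{A.2}$$

**Lemma A.1.** *Under the assumptions of Theorem 1, $|r(z)|\le\exp(14-|\operatorname{Re}z|/\lambda)$ on the rectangle, and $\oint\omega^2|\mathrm d\nu|\le C$.*

*Proof.* Write $d=\operatorname{Re}z$, $a=\eta k$, $b=\eta\rho k$ and $X=\sqrt b\,|d|$. Since $|d|\le3$, the step size condition gives $1-\eta d-\eta\rho d^2\ge0$. Therefore
$$|1-\eta z-\eta\rho z^2|\le1-\eta d-\eta\rho d^2+\eta\lambda+\eta\rho(2|d|\lambda+\lambda^2).$$
Using $a\lambda\le1$ and $\sqrt b\,\lambda\le1$, we get $|r(z)|\le\exp(2-ad+2X-X^2)$. Also $|d|/\lambda\le3+a|d|+X$. Hence
$$|r(z)|e^{|d|/\lambda}\le\exp\big(5+a(|d|-d)+3X-X^2\big).$$
If $\eta k\le\rho$, then $a\le\sqrt b$, so $a(|d|-d)\le2X$. If $K$ is PSD, then $d\ge-\lambda$, so $a(|d|-d)\le2$. In both cases the exponent is at most $7+5X-X^2<14$.

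Finally, $\omega\le1+|d|/\lambda$, so
$$\oint\omega^2|\mathrm d\nu|\le C\oint(1+|d|/\lambda)e^{-|d|/\lambda}\frac{|\mathrm dz|}\lambda\le C,$$
where we used that the vertical sides have total length $4\lambda$. ∎

The sampling error is described by the random operator $\Delta=JS-T$.

**Lemma A.2.** *For every fixed complex function $u\in L^2(P)$ and every point $x$,*
$$\mathbb E\,\Delta u(x)=0,\qquad\mathbb E|\Delta u(x)|^2\le\frac{\|u\|^2}n,\qquad\mathbb E\|S\Delta u\|_n^2\le\frac{4\|u\|^2}n.$$
*Moreover, $\sup_{\|w\|_n\le1}\|\Delta Jw\|^2$ and $\sup_{\|w\|_n\le1}\|S\Delta Jw\|_n^2$ have expectation at most $17/n$.*

*Proof.* We have $\Delta u(x)=n^{-1}\sum_j[K(x,x_j)u(x_j)-Tu(x)]$. For fixed $x$, the terms are independent and centered, with variance at most $\|u\|^2$. For $x=x_1$, the same holds for the terms $j\ge2$ conditionally on $x_1$, and the term $j=1$ has second moment at most $4\|u\|^2$. Thus $\mathbb E|\Delta u(x_1)|^2\le(n+3)\|u\|^2/n^2$.

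By Cauchy–Schwarz, $|\Delta Jw(x)|^2\le\|w\|_n^2\,n^{-1}\sum_i|\Delta K_{x_i}(x)|^2$. Let $x$ be a fixed point or a sample point, and condition on $x$ and $x_i$. In the sum defining $\Delta K_{x_i}(x)$, at most two terms are then fixed, and each is bounded by $2$. The others are independent and centered, with variance at most one. So $\mathbb E|\Delta K_{x_i}(x)|^2\le(n+16)/n^2$. Averaging over $x$ proves the last claim. ∎

### A.2 Proof of Theorem 1

Fix a function $f\in L^2(P)$ and $z\in\Gamma$, and let $u=u_z=(T-z)^{-1}f$. Replacing $u$ by its version $(Tu-f)/z$, we may assume that $Tu-zu=f$ at every point. By (A.1),
$$\|u\|\le3\omega\,\|(|T|+\lambda)^{-1}f\|.\tag{A.3}$$
The resolvent $R_z=(G-z)^{-1}$ has norm at most $1/\lambda$.

**Variance.** Since $(G-z)Su=Sf+S\Delta u$, we have $R_zSf-Su=-R_zS\Delta u$. Lemma A.2 gives
$$\big(\mathbb E\|R_zSf-Su\|_n^2\big)^{1/2}\le2\delta\|u\|.$$
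Integrate against $\nu$, using Minkowski's inequality, (A.2), (A.3) and Lemma A.1. As $\mathbb E\|Sg(T)f\|_n^2=\|g(T)f\|^2$, we obtain
$$\Big|\big(\mathbb E\|g(G)Sf\|_n^2\big)^{1/2}-\|g(T)f\|\Big|\le C\delta\,\|(|T|+\lambda)^{-1}f\|.\tag{A.4}$$
By (2), the noise contributes $\langle g(G)SK_x,\epsilon\rangle_n$ to the prediction at $x$. Hence
$$\mathrm{Var}(h_k^{\rm SAM})=\frac{\sigma^2}n\int\mathbb E\|g(G)SK_x\|_n^2\,\mathrm dP(x).$$
The expansion $K=\sum_j\mu_j\phi_j\otimes\phi_j$ in $L^2(P\otimes P)$ shows that, for any bounded function $\Psi$,
$$\int\|\Psi(T)K_x\|^2\,\mathrm dP(x)=\sum_j\Psi(\mu_j)^2\mu_j^2.$$
The variance estimate now follows from (A.4) with $f=K_x$ and the triangle inequality in $L^2(P)$. In addition, (A.1), (A.2) and Lemma A.1 give $|g(d)|\le C/(|d|+\lambda)$ on $\mathcal I$, so $V_k\le C\sigma^2N/n$.

**Bias.** Take $f=\bar h$ and draw an independent test point $x_0\sim P$. Let $S^+$ denote evaluation at $x_0,\dots,x_n$, and define
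$$G^+=\frac1n[K(x_i,x_j)]_{0\le i,j\le n},\qquad v=(G^+-z)^{-1}S^+f,\qquad\Delta^+u=\frac1n\sum_{j=0}^nu(x_j)K_{x_j}-Tu.$$
The spectrum of $G^+$ lies in $\mathcal I$. As before,
$$v-S^+u=-(G^+-z)^{-1}S^+\Delta^+u.$$
Both $v-S^+u$ and $S^+\Delta^+u$ have exchangeable coordinates. Taking expected squared norms therefore yields
$$\mathbb E|v_0-u(x_0)|^2\le\lambda^{-2}\,\mathbb E|\Delta^+u(x_0)|^2\le2\delta^2\|u\|^2.\tag{A.5}$$
The last step uses $\Delta^+u(x_0)=\Delta u(x_0)+K(x_0,x_0)u(x_0)/n$ and Lemma A.2, applied conditionally on $x_0$.

We next relate $v_0$ to the test residual. Let $\kappa=SK_{x_0}/n$, whose squared Euclidean norm is at most $1/n$. Eliminating $v_1,\dots,v_n$ from the linear system for $v$ gives
$$f(x_0)-(JR_zSf)(x_0)=(\zeta-z)v_0,\qquad\zeta=\frac{K(x_0,x_0)}n-\kappa^TR_z\kappa.$$
Here $|\zeta|\le2/(n\lambda)\le2\delta^2|z|$. Adding $zu(x_0)$ to both sides,
$$(f-JR_zSf+zu)(x_0)=(\zeta-z)(v_0-u(x_0))+\zeta u(x_0).$$
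By (A.5), $\delta\le1$ and (A.3), the root mean square of this quantity is at most
$$(3\sqrt2+2)\,\delta|z|\,\|u\|\le21\,\delta\omega^2\sqrt Q.$$
By (A.2), its integral against $\nu$ is $(\bar h-\mathbb E_\epsilon h_k^{\rm SAM}-r(T)\bar h)(x_0)$. Minkowski's inequality and Lemma A.1 give
$$\big(\mathbb E\|\bar h-\mathbb E_\epsilon h_k^{\rm SAM}-r(T)\bar h\|^2\big)^{1/2}\le C\delta\sqrt Q.$$
Since $\|r(T)\bar h\|^2=B_k$, the bias estimate follows. ∎

We record a consequence for later use. Under (3), for $n\ge2$ and $1\le k\le n$,
$$\frac{\sqrt k}5\le\frac1\lambda=1+\frac k{18n}+\sqrt{\frac k{18}}\le\min\{2\sqrt k,\sqrt n\}.$$
All assumptions of Theorem 1 then hold, and
$$\Big|\sqrt{\mathrm{Error}(h_k^{\rm SAM})}-\sqrt{B_k}\Big|\le C\delta\sqrt Q+C\sigma\sqrt{N/n}.\tag{A.6}$$

### A.3 Proof of Theorem 2

Write $\ell=\log n$ and $\xi=\ell/\sqrt n$. The difference between the empirical and population descent directions at $Jw$ is
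$$\chi(w)=J(y-Gw)-T(\bar h-Jw)=\Delta\bar h+J\epsilon-\Delta Jw.$$

**Lemma A.3.** *With probability tending to one, the following hold.*

*(a) $\|y\|_n\le\ell$, and $\max\{\|\chi(w)\|,\|S\chi(w)\|_n\}\le\xi(1+\|w\|_n)$ for all $w\in\mathbb R^n$.*

*(b) $G$ has an eigenvector $v$ with $\|v\|_n=1$, eigenvalue at most $-\mu/2$, and $|\langle v,y\rangle_n|\ge1/(\ell\sqrt n)$.*

*Proof.* We have $\mathbb E\|y\|_n^2=\|\bar h\|^2+\sigma^2$, and both $\mathbb E\|J\epsilon\|^2$ and $\mathbb E\|SJ\epsilon\|_n^2$ are at most $\sigma^2/n$. Part (a) follows from Lemma A.2 and Markov's inequality.

For (b), take a unit eigenfunction $\phi$ with $T\phi=-\mu\phi$ at every point. Then $\|(G+\mu)S\phi\|_n=\|S\Delta\phi\|_n\to0$ and $\|S\phi\|_n\to1$ in probability. So the least eigenvalue $d$ of $G$ is at most $-\mu/2$ with probability tending to one. On this event, choose a corresponding unit eigenvector $v$ as a measurable function of the inputs. Its entries satisfy $|v_i|=|(Gv)_i|/|d|\le2/\mu$.

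For any deterministic sequence of unit vectors with entries bounded in this way, Lindeberg's theorem shows that $n^{-1/2}\sum_iv_i\epsilon_i$ converges in law to $\mathcal N(0,\sigma^2)$. The limit is continuous, so the distribution functions converge uniformly. Hence the probability that this sum falls in an interval of length $2/\ell$ tends to zero, uniformly over such vectors and intervals. Conditioning on the inputs proves (b). ∎

We work on the event of Lemma A.3 and fix any GD run of length $k$. The estimates below are deterministic. They hold for all $n$ above a threshold that does not depend on the run.

**Step 1: Two inequalities.** Put
$$t=\sum_{l<k}\eta_l,\qquad r_l(d)=\prod_{m<l}(1-\eta_md),\qquad g_l(d)=\sum_{m<l}\eta_mr_m(d)=\frac{1-r_l(d)}d.$$
Then $h_l^{\rm GD}=Jw_l$, where $w_l=g_l(G)y$ and $y-Gw_l=r_l(G)y$. On $[-1,1]$, both $r_l$ and $g_l$ are nonnegative and nonincreasing in $d$, and $g_l$ is nondecreasing in $l$. In particular, $\|w_l\|_n\le\|w_k\|_n$ for $l\le k$. Define
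$$e_l=\bar h-h_l^{\rm GD},\qquad W=1+\|w_k\|_n,\qquad D=\|Gr_k(G)y\|_n.$$
Since $Gr_k(G)y=STe_k+S\chi(w_k)$ and $|Te_k|\le\|e_k\|$ pointwise,
$$D\le\|e_k\|+\xi W.\tag{A.7}$$
Let $0<\gamma\le1$. For $d\ge-\gamma$ we have $g_k(d)\le(r_k(-\gamma)-1)/\gamma$. For $d<-\gamma$ we have $g_k(d)\le|d|r_k(d)/\gamma^2$. Splitting the spectrum of $G$ at $-\gamma$, and using $\|y\|_n\le\ell$ and $\ell/\gamma\ge1$, gives
$$W\le\frac{\ell\,r_k(-\gamma)}\gamma+\frac D{\gamma^2}.\tag{A.8}$$

**Step 2: Long runs.** Take $\gamma=\mu/4$. For large $n$, (A.7) and (A.8) imply
$$\|e_k\|\ge\frac D2-\frac{4\ell^2}{\mu\sqrt n}\,r_k(-\mu/4).$$
Lemma A.3(b) gives $D\ge\mu\,r_k(-\mu/2)/(2\ell\sqrt n)$. As $\eta_l\mu\le1/2$,
$$\frac{1+\eta_l\mu/2}{1+\eta_l\mu/4}\ge1+\frac{2\eta_l\mu}9\ge\exp(\eta_l\mu/5).$$
Consequently,
$$\sqrt n\,\|e_k\|\ge r_k(-\mu/4)\Big[\frac{\mu\exp(\mu t/5)}{4\ell}-\frac{4\ell^2}\mu\Big].$$
If $t\ge\ell/8$, then $\exp(\mu t/30)\ge n^{\mu/240}$, which eventually exceeds every power of $\ell$. Since $r_k(-\mu/4)\ge1$, we conclude that
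$$\|e_k\|^2\ge\frac{\exp(\mu t/3)}n\ge n^{-1+\mu/24}\qquad\text{whenever }t\ge\ell/8.\tag{A.9}$$
Set $t_n=4\ell/\mu$. For $t\ge t_n$, (A.9) gives $\|e_k\|^2\ge n^{1/3}\ge\|\bar h\|^2\ge F(\tau)$. So these runs obey the bound (4).

**Step 3: Short runs.** Suppose $t\le t_n$ and take $\gamma=1/t_n$, so that $r_k(-\gamma)\le3$. Since $t_n^2\xi\to0$, (A.7) and (A.8) give
$$W\le6\ell t_n+2t_n^2\|e_k\|.$$
The errors satisfy $e_{l+1}=(I-\eta_lT)e_l-\eta_l\chi(w_l)$. Each operator $I-\eta_lT$ is invertible, so
$$\bar h=r_k(T)^{-1}e_k+\sum_{l<k}\eta_l\,r_{l+1}(T)^{-1}\chi(w_l).$$
Fix $\tau\in[0,1]$ and project this identity on the spectral subspace of $T$ for $[-1,\tau]$. On that interval, $r_l(d)\ge r_l(\tau)\ge\exp(-2t\tau)$ for all $l\le k$. Therefore
$$\exp(-2t\tau)\sqrt{F(\tau)}\le\|e_k\|+t\xi W\le(1+o(1))\|e_k\|+O(\ell^4/\sqrt n),\tag{A.10}$$
where the remainder terms depend only on $n$ and $\mu$.

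If $t\le\ell/8$, the choice $\tau=1$ gives $\|e_k\|^2\ge(1-o(1))n^{-1/2}\|\bar h\|^2$. Together with (A.9), this shows that every run has $\|e_k\|^2\ge n^{-1+\mu/24}$. The last term of (A.10) is thus $o(\|e_k\|)$, uniformly over runs. Squaring (A.10) and using $\exp(-4t\tau)\ge n^{-16\tau/\mu}$ completes the proof of (4).

**Step 4: Comparison with SAM.** Now let $k=\lceil\ell^4\rceil$ and $\tau_n=3\ell^{-3/2}$, and let $r$ be the SAM filter (2) under (3). On $[-1,1]$,
$$0\le r(d)\le\exp\big(\eta k/(4\rho)\big)\le\exp(1/n).$$
For $d>\tau_n$ we also have $r(d)\le\exp(-kd^2/18)\le n^{-1/2}$. Hence
$$B_k\le\exp(2/n)F(\tau_n)+\|\bar h\|^2/n.$$
Since $Q\le\|\bar h\|^2$ and $N\le\lambda^{-2}$, the right side of (A.6) is $O(\ell^2/\sqrt n)$. It follows that
$$\mathrm{Error}(h_k^{\rm SAM})\le(1+o(1))\,b_n,\qquad b_n=\max\{n^{-1+\mu/24},F(\tau_n)\}.$$
On the other hand, $n^{-16\tau_n/\mu}\to1$. So (4) gives $\mathrm{Error}^*_{\rm GD}\ge(1-o(1))b_n$ with probability tending to one, and therefore also in expectation. This proves both forms of (5).

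Finally, Lemma A.1 and dominated convergence give $B_k\to\theta_0^2$. By (A.6), the test error has the same limit. ∎

### A.4 Proof of Theorem 3

In this proof, constants may depend on $s$ and $\beta$, and in Part 2 also on $\sigma$.

**Part 1.** As $\alpha\le s$, we have $k\le n$. So (A.6) applies, with $\lambda\asymp n^{-\alpha/(2s)}$. For $\bar h\in\mathcal C_s$, Lemma A.1 gives
$$B_k\le C\sup_d|d|^{2s}e^{-2|d|/\lambda}\le C\lambda^{2s}.$$
Since $\delta\le1$,
$$\delta^2Q\le\frac1n\sup_{|d|\le1}\frac{|d|^{2s}}{(|d|+\lambda)^2}\le\frac{\max\{1,\lambda^{2s-2}\}}n\le\frac1n+\lambda^{2s}.$$
If $\beta>1/2$, then $N\le\sum_j\min\{1,j^{-2\beta}\lambda^{-2}\}\le C\lambda^{-1/\beta}$. If $\beta=1/2$, the bound $N\le\lambda^{-1/\beta}$ follows from $\sum_j\mu_j^2\le1$. Thus
$$\mathrm{Error}(h_k^{\rm SAM})\le C\big(n^{-\alpha}+n^{-1}+\sigma^2n^{\alpha/(2s\beta)-1}\big).$$
The inequality $\alpha\le2s\beta/(2s\beta+1)$ shows that each exponent is at most $-\alpha$.

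**Part 2.** Take the input space $(0,1)\cup\{1,2,\dots\}$. Give the integer $j$ probability $p_j=c_\beta j^{-2\beta}$, where $c_\beta\le4^{-\beta}$ is small enough that $\sum_jp_j\le1/2$. Spread the remaining mass $m\in[1/2,1)$ uniformly on $(0,1)$.

Let $\psi_j$ be the Rademacher functions on $(0,1)$, extended by zero to the integers. Define
$$K(j,x)=K(x,j)=\psi_j(x)\qquad\text{for }j\geq1,\ x\in(0,1),$$
and set $K=0$ elsewhere. Then $|K|\le1$, $T\mathbf 1_{\{j\}}=p_j\psi_j$ and $T\psi_j=m\mathbf 1_{\{j\}}$. The operator $T$ vanishes on the orthogonal complement of these functions. Its nonzero eigenvalues are therefore $\pm\sqrt{mp_j}$, and
$$|\mu_{2j-1}|=|\mu_{2j}|\le(2j)^{-\beta}.$$
The functions $f_j=\mathbf 1_{\{j\}}/\sqrt{p_j}$ are orthonormal, and $|T|^sf_j=(mp_j)^{s/2}f_j$.

For an integer $M\ge1$ and signs $a_j\in\{-1,1\}$, consider the targets
$$\bar h_a=\sum_{j=M}^{2M-1}a_jb_jf_j\in\mathcal C_s,\qquad b_j=\frac{(mp_j)^{s/2}}{\sqrt M}.$$
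We use Assouad's lemma [17, Theorem 2.12] in the following form. If changing any one sign changes the law of the data by at most $1/2$ in total variation, then every estimator satisfies
$$\max_a\mathbb E\|\hat h-\bar h_a\|^2\ge\frac M4\min_jb_j^2\ge cM^{-2s\beta}.$$

There are two ways to meet this condition. First, changing $a_j$ has no effect unless the point $j$ is sampled, so the total variation distance is at most $np_j$. Thus $M\ge Cn^{1/(2\beta)}$ suffices. Second, the Kullback–Leibler divergence is $2nb_j^2/\sigma^2\le CnM^{-2s\beta-1}$. By Pinsker's inequality, $M\ge Cn^{1/(2s\beta+1)}$ also suffices. Taking the smaller of these two choices gives $M^{-2s\beta}\ge cn^{-\alpha}$. ∎

### A.5 Proof of Proposition 1

Consider a GD run with $t=\sum_l\eta_l$. On $[0,1]$ its filter has the form $e^{-\psi(d)}$, where $td\le\psi(d)\le2td$.

**Part 1.** If $t=0$, take $k=0$. Otherwise, let $\eta\to0$ with $\eta k\to a$. The SAM filter converges to $e^{-\tilde\psi(d)}$, where $\tilde\psi(d)=a(d+\rho d^2)$. Choose $a$ so that $\tilde\psi(1/t)=2$. With $x=td$, the value $\tilde\psi(d)$ is then a convex combination of $2x$ and $2x^2$. We compare the two errors at each eigenvalue.

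If $x\ge1$, then $\tilde\psi\ge\psi$, so the bias term does not increase. The variance term grows by a factor of at most $(1-e^{-1})^{-2}<4$.

If $x\le1$, then $\psi-\tilde\psi\le2x-2x^2\le1/2$, so the bias term grows by a factor of at most $e$. Also $\tilde\psi\le2\psi$, which gives $1-e^{-\tilde\psi}\le2(1-e^{-\psi})$. So the variance term grows by a factor of at most $4$.

Summing over eigenvalues and taking the infimum over GD runs proves the claim.

**Part 2.** Take $d_1=1$ and $\vartheta_1=\sigma$. For $i\ge2$, take $d_i=n^{-1/4}$ and $\vartheta_i=0$. For SAM, $0\le r(1)\le n^{-1/2}$ and $0\le1-r(n^{-1/4})\le k/(9\sqrt n)$. Its error is therefore at most $C\sigma^2\log^2n/n$.

If $t\le(\log n)/16$, the bias term of GD is at least $\sigma^2n^{-1/4}$. Otherwise, its variance term is at least
$$\frac{\sigma^2}2\Big(1-\exp\big(-n^{-1/4}(\log n)/16\big)\Big)^2.$$
Both quantities are at least $c\sigma^2\log^2n/\sqrt n$. ∎

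## Appendix B. Discussion of the Conditions in [1]

Let $d_1\ge d_r>0$ be the extreme positive eigenvalues of the Gram matrix, and let $\rho>0$. Put $a_i=1-\eta d_i$ and $b_i=a_i-\eta\rho d_i^2$, which are positive in the stable range used in [1]. Propositions 1 and 2 of that paper assume $a_r\le c_0b_1$ and $a_1\ge\sqrt{c_0}\,b_r$ for some $c_0>1$. Eliminating $c_0$ and using $a_1\le a_r$ gives $(b_r/a_r)^2\le b_1/a_1$. Hence
$$1-\frac{2\eta\rho d_r^2}{a_r}\le1-\frac{\eta\rho d_1^2}{a_1},$$
so $d_1^2\le2d_r^2a_1/a_r\le2d_r^2$. Those propositions therefore apply only when the positive spectrum has condition number at most $\sqrt2$.
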